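# Holes and the cost of exact inference in weakened independence models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact conditional inference in the weakened independence models of Carlini and Rapallo. For a model with $N$ cells and $k$ holes, and a sample of size $n$, we estimate exact $p$-values within $\varepsilon$ in time $(N/\varepsilon)^{O(1)}n^{O(k+1)}$. This holds for all tables outside an explicit set, which has probability at most $\varepsilon$ under every distribution of the model. Under the randomized Exponential Time Hypothesis, the exponent must grow linearly in $k$ on the same tables. For fixed $k\ge1$, sampling on the exceptional tables as well is equivalent to sampling exact bipartite matchings. For models without holes and data drawn from the model, the Diaconis–Sturmfels chain mixes in time $(n/p_{\min})^{O(\log n)}$. When some cell probabilities are exponentially small, it can need $\exp(n^c)$ steps for every data-independent choice of moves.

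## 1. Introduction

A positive two-way table satisfies independence when all its adjacent $2\times2$ minors vanish. Carlini and Rapallo [1] impose only some of these equations, and obtain models for local patterns of independence. They show that a sufficient statistic consists of partial row sums, partial column sums, single cells, and one quadrant sum for each hole in the pattern of minors. They test the models with the Diaconis–Sturmfels algorithm [4], and their first open question asks for the Markov bases to be used in it.

The algebraic side of that question has since been studied through polyomino ideals, see [14]. In particular, moves of degree two suffice when there are no holes [2, 18]. But a Markov basis only makes the chain irreducible. It does not say whether the test can be carried out in reasonable time.

Less is known about running times. Without holes, exact inference reduces to sampling perfect matchings of a bipartite graph, which is solved in [10]. The chain with moves of degree two is rapidly mixing for monotone graphs, but can be exponentially slow for biconvex ones [5]. For the uniform distribution, see [20] on slow mixing and [17] on tables with row sums, column sums and cell bounds. Methods that avoid Markov bases are proposed in [7, 12]. None of these works gives a polynomial bound for arbitrary patterns with one hole.

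In this paper we show that the number $k$ of holes governs the exponent of the running time.

- Exact $p$-values can be estimated in time $(N/\varepsilon)^{O(1)}n^{O(k+1)}$ on all tables that we call $\varepsilon$-regular. The other tables have probability at most $\varepsilon$ under the model. Hence a test with this running time matches the level and power of the exact test up to $O(\varepsilon)$, against every alternative. No condition on the expected counts is needed.
- Under the randomized Exponential Time Hypothesis, time $(N+n)^{\Omega(k)}$ is necessary on regular tables. This remains true when each hole is a single omitted minor.
- No characterization of Markov bases can give the Diaconis–Sturmfels algorithm a comparable guarantee. There are models without holes, with some exponentially small cell probabilities, where every data-independent choice of moves needs $\exp(n^c)$ steps on typical data.

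The lower bounds come from one construction. It reproduces any flow network with $k$ extra linear statistics inside a model with exactly $k$ holes. It is in the spirit of the universality theorem of De Loera and Onn [3] for three-way tables. The new point is that the network itself, planar or not, costs no holes.

Notice that we do not obtain a polynomial-time sampler for every table when $k\ge1$ is fixed. We prove that this problem is equivalent to sampling perfect matchings with a prescribed number of red edges.

Section 2 contains the definitions and Section 3 the algorithm. In Section 4 we give the construction, and in Section 5 we derive the lower bounds. Section 6 treats the Diaconis–Sturmfels algorithm, and Section 7 lists some open questions.

## 2. Definitions

We regard the $N=IJ$ cells of the table as points of $\mathbb Z^2$. An adjacent minor is a closed unit square $b=[i,i+1]\times[j,j+1]$. Its *move* $z_b$ equals $1$ at $(i,j+1)$ and $(i+1,j)$, equals $-1$ at the other two corners, and vanishes elsewhere.

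For a set $\mathcal B$ of minors, let $L_{\mathcal B}$ be the lattice spanned by their moves. The model $V_{\mathcal B}$ consists of the positive probability tables $p$ with $\log p\perp L_{\mathcal B}$.

Join two cells when they are the ends of a side of a square of $\mathcal B$. As in [1], the maximal horizontal and vertical paths are the *MCRs* and *MCCs*, and the isolated cells are *free*. Let $S(x)$ list the sums of a table $x$ over the MCRs, the MCCs and the free cells.

**Definition 2.1.** A *hole* is a bounded component of the complement in $\mathbb R^2$ of the union of the squares of $\mathcal B$.

For $b$ as above put
$$Q_b(x)=\sum_{i'\le i,\ j'>j}x_{i',j'} .$$
Choose one square in each of the $k$ holes, let $Q(x)\in\mathbb Z^k$ list the corresponding sums, and put $T=(S,Q)$. The next lemma is the description of the sufficient statistic in [1], in the form we need.

**Lemma 2.2.** *The moves of $\mathcal B$ span $\ker T$, over $\mathbb R$ and over $\mathbb Z$.*

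*Proof.* We have $Q_b(z_{b'})=1$ if $b=b'$, and $0$ otherwise. So the moves of $\mathcal B$ lie in $\ker T$. Moreover, every table with zero row and column sums satisfies $u=\sum_bQ_b(u)z_b$.

Let $T(u)=0$. If two squares outside $\mathcal B$ share a side, their quadrants differ by a union of MCRs and free cells, or of MCCs and free cells. So $Q_b(u)$ is constant on each component of the complement. It vanishes outside the table and at one square of each hole. Hence it vanishes for all $b\notin\mathcal B$. ∎

Let $h$ be a table of counts with total $n\ge2$. Its *fiber* is $\{x\in\mathbb N^N:T(x)=T(h)\}$. The *hypergeometric distribution* $H_h$ on the fiber is proportional to $1/x!$, where $x!=\prod_vx_v!$. If $X$ is multinomial with parameters $n$ and $p\in V_{\mathcal B}$, then $H_X$ is the law of $X$ given $T(X)$.

The exact $p$-value of a statistic $D$ is
$$P_D(h)=H_h\{x:D(x)\ge D(h)\}.$$
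The choice $D(x)=x!$ gives *Fisher's $p$-value*. All distances between distributions are in total variation.

## 3. Exact inference with $k$ holes

For $s=S(h)$ we define a bipartite graph $G(s)$. Each MCR and each MCC contributes as many vertices as its sum in $s$. Two vertices are adjacent when their MCR and MCC share a cell.

Counting the edges of a perfect matching over each cell gives a table $x$ with $S(x)=s$, the free cells being fixed. The number of matchings that give $x$ is $s!/x!$, and there are at most $n!$ matchings in all.

For $\theta\in\mathbb R^k$ consider the distribution
$$\mu_\theta(x)\propto e^{\langle\theta,Q(x)\rangle}/x!\qquad\text{on }\{x:S(x)=s\}.$$
Since $Q$ is linear, it is the image of a distribution on matchings with product weights. We can therefore use the following result.

**Theorem 3.1** (Jerrum, Sinclair, Vigoda [10], with [11]). *Let a bipartite graph have positive rational edge weights and at least one perfect matching. One can sample a perfect matching within distance $\eta$ of the law proportional to the product of the weights, in time polynomial in the input length and $1/\eta$.*

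Put $q=Q(h)$. For every $\theta$, conditioning $\mu_\theta$ on $Q=q$ gives $H_h$.

**Definition 3.2.** Let $\kappa(h)=\sup_\theta\mu_\theta(Q=q)$. The table $h$ is *$\varepsilon$-regular* if $\kappa(h)\ge\varepsilon(n+1)^{-k}$.

When $k=0$, every table is $1$-regular.

**Lemma 3.3.** *Under every $p\in V_{\mathcal B}$, a multinomial table is $\varepsilon$-regular with probability at least $1-\varepsilon$.*

*Proof.* By Lemma 2.2, $\log p$ lies in the row space of $T$. So the law of $X$ given $S(X)$ is $\mu_\theta$ for some $\theta$. The statistic $Q$ takes at most $(n+1)^k$ values. Those of probability less than $\varepsilon(n+1)^{-k}$ therefore have total probability at most $\varepsilon$. ∎

The parameter $\theta$ is unknown and can be arbitrarily large. The next lemma bounds the region where we have to look for it.

**Lemma 3.4.** *There is $\theta^*$ with $\|\theta^*\|_2\le R:=2n^{3k+2}$ and $\mu_{\theta^*}(Q=q)\ge\kappa(h)/4$.*

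*Proof.* Let $w_y$ be the number of matchings with $Q=q+y$. We consider only the vectors $y$ with $w_y\ge1$. Then
$$\mu_\theta(Q=q)^{-1}=\sum_y\frac{w_y}{w_0}e^{\langle\theta,y\rangle}.\tag{3.1}$$
Since $\mu_0(Q=q)\ge1/n!$, we can choose $\theta$ with $\mu_\theta(Q=q)\ge\max\{\kappa(h)/2,\,1/n!\}$. By (3.1), $\langle\theta,y\rangle\le2\log n!$ for all $y$. Put $c_y=\max\{\langle\theta,y\rangle,-\log n!\}$, so that $|c_y|\le2n^2$.

The polyhedron $\{\theta':\langle\theta',y\rangle\le c_y\text{ for all }y\}$ contains $\theta$. A minimal face of it is an affine space defined by $r$ independent equations $\langle\theta',y\rangle=c_y$. Here $r\le k$. Also $r\le n^2$, because tables with $S(x)=s$ differ on a fixed set of at most $n^2$ cells.

The vectors $y$ have integer entries in $[-n,n]$. By Cramer's rule, the face contains a point $\theta^*$ with at most $r$ nonzero coordinates, each of size at most $r!\,n^{r-1}2n^2$. Hence $\|\theta^*\|_2\le R$.

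Finally, $e^{\langle\theta^*,y\rangle}\le e^{\langle\theta,y\rangle}+1/n!$. So replacing $\theta$ by $\theta^*$ increases (3.1) by at most $1$, and hence at most doubles it. ∎

**Theorem 3.5.** *There is a randomized algorithm that, given $\mathcal B$, $h$ and $\varepsilon\in(0,1)$, runs in time $(N/\varepsilon)^{O(1)}n^{O(k+1)}$ and either returns a table or gives up. For every $h$, its output is within distance $\varepsilon$ of a procedure that gives up with some probability $\rho(h)$ and otherwise samples from $H_h$. If $h$ is $\varepsilon$-regular, then $\rho(h)\le\varepsilon$.*

*Proof.* For $k=0$ this is Theorem 3.1. Let $k\ge1$, and suppose first that we can draw exactly from $\mu_\theta$. Put
$$\gamma=\frac1{kn^2},\qquad \tau=\left\lceil kn^2R^2+300(n+1)^k/\varepsilon\right\rceil,\qquad\theta_1=0.$$
For $t=1,\dots,\tau$, draw $x_t$ from $\mu_{\theta_t}$ and set
$$\theta_{t+1}=\theta_t-\gamma\,(Q(x_t)-q).$$
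Return the first $x_t$ with $Q(x_t)=q$, if there is one. Given the past and given success at step $t$, this table has law $H_h$.

To bound the probability of success we use the usual analysis of stochastic gradient descent, see [15]. By (3.1), the function $g(\theta)=-\log\mu_\theta(Q=q)$ is convex, and its gradient is the mean of $Q-q$ under $\mu_\theta$. Since $\|Q-q\|_2^2\le kn^2$,
$$\mathbb E\|\theta_{t+1}-\theta^*\|_2^2\le\mathbb E\|\theta_t-\theta^*\|_2^2-2\gamma\,\mathbb E[g(\theta_t)-g(\theta^*)]+\gamma .$$
Write $\alpha_t=\mu_{\theta_t}(Q=q)$. Summing over $t$ and using Lemma 3.4, we get
$$\mathbb E\,\frac1\tau\sum_t\log\frac{\kappa(h)}{\alpha_t}\le\log4+\frac{R^2}{2\gamma\tau}+\frac12<\frac52 .$$
The summands are nonnegative, so their average is at most $5$ with probability at least $1/2$. In that case, if $h$ is $\varepsilon$-regular, Jensen's inequality gives $\sum_t\alpha_t\ge\tau\kappa(h)e^{-5}\ge2$.

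The process $\mathbf 1\{\text{no success up to }t\}\exp(\alpha_1+\dots+\alpha_t)$ is a supermartingale. So the probability that $\sum_t\alpha_t\ge2$ and no draw succeeds is at most $e^{-2}$. A run thus succeeds with probability at least $1/2-e^{-2}>1/3$. We give up after $\lceil3\log(1/\varepsilon)\rceil$ failed runs.

Finally, implement each draw by Theorem 3.1, with error $\varepsilon$ divided by the total number of draws. As $\|\theta_t\|_\infty\le\tau$, the weights can be approximated to the required relative accuracy with a number of bits polynomial in $\tau$. ∎

**Corollary 3.6.** *Let the values of $D$ be comparable in polynomial time. In time $(N/\varepsilon)^{O(1)}n^{O(k+1)}$ one can do the following.*

1. *For every $\varepsilon$-regular $h$, estimate $P_D(h)$ within $\varepsilon$, with probability at least $1-\varepsilon$.*
2. *Perform a test of $V_{\mathcal B}$ of level at most $\alpha+4\varepsilon$ that rejects every table with $P_D(h)\le\alpha$, regular or not, with probability at least $1-\varepsilon$.*

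*Proof.* Run the sampler $r=\lceil\varepsilon^{-3}\rceil$ times with parameter $\varepsilon/(4r)$. If no run gives up, take the proportion of outputs with $D(x)\ge D(h)$.

By Chebyshev's inequality and Theorem 3.5, for every $h$ the probability of returning an estimate with error above $\varepsilon$ is at most $\varepsilon/2$. For $\varepsilon$-regular $h$, the probability of this event or of giving up is at most $3\varepsilon/4$. This proves (1).

For (2), reject when a run gives up or the estimate is at most $\alpha+\varepsilon$. Under the model, $P_D(X)\le\alpha+2\varepsilon$ has probability at most $\alpha+2\varepsilon$. Lemma 3.3 and part (1) account for the remaining $2\varepsilon$. ∎

## 4. Network models

**Definition 4.1.** A *network model* is a directed multigraph $\Gamma=(U,E)$, loops allowed, with a label $a_e\in\mathbb Z^k$ on each arc. Its statistic is
$$T_\Gamma(y)=\Big(\operatorname{div}y,\ \sum_ey_ea_e\Big),\qquad y\in\mathbb N^E,$$
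where $\operatorname{div}y$ lists outflow minus inflow at each vertex. On each fiber of $T_\Gamma$, let $H^\Gamma$ be the distribution proportional to $1/y!$. The *size* of the model is $\sigma=|U|+|E|+k+\sum_e\|a_e\|_1$.

We fix a network model, an integer $M\ge1$ and $\varepsilon\in(0,1)$, and we build a weakened independence model in five steps.

**Lanes.** Replace each arc $e$ by a directed path with $2\|a_e\|_1+1$ new inner vertices. These are alternately *plain* and *counting*, starting with a plain one. Assign $|a_{e,c}|$ of the counting vertices to coordinate $c$.

The first arc of the path is the *source arc* of $e$, and the others are *relay arcs*. At a counting vertex of coordinate $c$, declare the incoming arc *early* and the outgoing arc *late* if $a_{e,c}>0$, and do the opposite if $a_{e,c}<0$. All remaining arcs are early.

Add two isolated plain vertices, and one isolated counting vertex for each coordinate. The vertices of the resulting graph are the *lanes*. Number them $1,\dots,w$ so that the counting lanes of each coordinate are consecutive. Let $A$ be the number of arcs.

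**The band.** Write $\langle i,j\rangle$ for the cell $(4i,4j)$. The *band* is the set of unit squares contained in the blocks
$$[4i,4i+4]\times[4j,4j+4],\qquad0\le i<3w(A+2),\quad1\le j-i\le w-1 .$$
It is a topological disc. Each of its rows is a single MCR and each of its columns a single MCC.

The cells $\langle i,i\rangle$ and $\langle i,i+w\rangle$ of the band are its left and right *wall cells*. We assign row $4i$ and column $4i$ to the lane congruent to $i$ modulo $w$. The wall cells link the rows and columns of each lane into a path
$$\cdots,\ \text{column }4i,\ \text{row }4i,\ \text{column }4(i+w),\ \text{row }4(i+w),\ \cdots\tag{4.1}$$

For $1\le z\le A+1$, *zone* $z$ is the set of indices $3wz+1,\dots,3wz+w$. Give each arc its own zone and reserve one zone, so that the early arcs come before the reserved zone and the late arcs after it.

An arc from lane $x$ to lane $x'$ has an *arc cell* $\langle i,j\rangle$. Here $i$ lies in its zone, $i\equiv x$ and $j\equiv x'$ modulo $w$, and $0<j-i<w$. The row of one arc cell does not meet the column of another inside the band. We identify $E$ with the cells of the source arcs.

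**Antennas.** Put $d=2\sigma+M^2+1$ and $\ell=2d+2$. At each right wall cell $(r,s)$ attach $\ell$ squares. The $t$-th square uses columns $s+t-1,\ s+t$ and rows $r,\ r+(-1)^t$. The cells $(r,s+t)$, $0\le t\le\ell$, form the *spine*.

```
row r-1      H---H   H---H
             | 1 |   | 3 |
row r     ---o---o---o---o---H
                 | 2 |   | 4 |
row r+1          H---H   H---H
```
*Figure 1. An antenna with $\ell=4$. The leftmost cell marked o is the wall cell.*

At each left wall cell attach the same figure rotated by $180^\circ$. The antennas are pairwise disjoint, and each meets the band only at its wall cell. So the set $\mathcal B_0$ formed by the band and the antennas has no holes.

Place $\mathcal B_0$ in a rectangular table with at least one free cell. The number $N$ of cells is polynomial in $\sigma$ and $M$.

**Holes.** For coordinate $c$, let $\alpha,\dots,\beta$ be the indices of the reserved zone that belong to its counting lanes. Remove the square
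$$b_c=[4\beta+2,\,4\beta+3]\times[4(\alpha+w)-3,\,4(\alpha+w)-2].$$
These $k$ squares lie in the interiors of different blocks. The remaining set $\mathcal B$ has exactly $k$ holes, and it has the same MCRs and MCCs as $\mathcal B_0$.

The quadrant of $b_c$ contains no arc cell. The wall cells it contains are the $\langle i,i+w\rangle$ with $\alpha\le i\le\beta$.

**Means.** We divide the cells into four classes.

- The *source* cells are those of $E$.
- The *heavy* cells are the cells of relay arcs, the antenna cells off the spine, and the last cell of each spine.
- The *idle* cells are the other spine cells, including the wall cells.
- All other cells are *light*.

Choose an integer $K$, polynomially bounded in $\sigma$, $M$ and $1/\varepsilon$, with
$$\eta:=N(4M^2+\sigma)/\sqrt K\le\varepsilon/9,$$
and put $\delta=K^{-d}$.

On the band, let $m$ be the product of a row factor and a column factor. The column of an arc cell has factor $1$. Its row has factor $1$ for a source arc and $K$ for a relay arc. All other factors are $\delta/K$. Thus every band cell that is not an arc cell has a mean in $[\delta^2/K^2,\delta]$, and this mean is a power of $K$.

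On an antenna whose wall cell has mean $\omega_0$, give the spine the means
$$\omega_t=\min\{\omega_0K^t,1/K\}\quad(0\le t<\ell),\qquad\omega_\ell=K.$$
The choice of $\ell$ ensures that $\omega_{\ell-1}=1/K$. Give the other two cells of the $t$-th square the means $K$ and $K\omega_t/\omega_{t-1}$, in the columns of $\omega_{t-1}$ and $\omega_t$ respectively. Free cells have mean $\delta$.

All minors of $\mathcal B_0$ vanish at $m$. Source cells have mean $1$, heavy cells have integer means in $[K,K^3]$, idle cells have means at most $1/K$, and light cells have means at most $\delta$.

**Lemma 4.2.**

1. *If $u\in L_{\mathcal B}$ vanishes on the light cells, then $T_\Gamma(u|_E)=0$.*
2. *There is a linear map $\Lambda:\mathbb Z^E\to\mathbb Z^N$ such that $\Lambda y$ equals $y$ on $E$, vanishes on the light and idle cells, and satisfies $\|\Lambda y\|_\infty\le\|y\|_1$. It has the following property. Let the integer table $u$ vanish on the light and idle cells, and let $y=u|_E$. Then $u\in L_{\mathcal B}$ if and only if $T_\Gamma(y)=0$ and $u=\Lambda y$.*

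*Both statements also hold for $\mathcal B_0$, with $\operatorname{div}$ in place of $T_\Gamma$.*

*Proof.* First consider a table $v$ supported on the wall cells and arc cells. By Lemma 2.2, it is a combination of moves of the band if and only if its row and column sums vanish.

Suppose they vanish. Add the row sums and subtract the column sums along an initial segment of the path (4.1). This expresses each wall entry as a signed sum of arc entries. In particular,
$$v_{\langle i,i+w\rangle}=(\text{inflow of the lane in columns}\le4i)-(\text{outflow of the lane in rows}\le4i).\tag{4.2}$$
The whole path gives conservation of flow at the lane. Conversely, if flow is conserved at every lane, these wall entries make all row and column sums vanish.

Conservation at the new lanes says that all arcs of the path of $e$ carry the same value $y_e$. Conservation at the lanes of $U$ says that $\operatorname{div}y=0$.

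For $i$ in the reserved zone, (4.2) counts exactly the early arcs. Each counting lane of $e$ for coordinate $c$ therefore contributes $\operatorname{sign}(a_{e,c})\,y_e$, and
$$Q_{b_c}(v)=\sum_ea_{e,c}\,y_e .$$
This is the coefficient of $z_{b_c}$ in $v$. So $v$ avoids the removed squares exactly when $\sum_ey_ea_e=0$.

Now write $u\in L_{\mathcal B}$ as a combination $v$ of band moves plus a combination of antenna moves. Inside the band, antenna moves change only wall cells. If $u$ vanishes on the light cells, then $v$ has the form just considered. This proves (1).

Up to sign, the $t$-th antenna move carries one unit from spine cell $t-1$ to spine cell $t$. So $u$ vanishes on the idle cells of an antenna exactly when all its moves carry the wall entry of $v$. The heavy entries of the antenna then equal this entry up to sign.

These formulas express all entries of $u$ as linear forms in $y$ with coefficients in $\{0,\pm1\}$. They define $\Lambda$ on all of $\mathbb Z^E$, and (2) follows. For $\mathcal B_0$, omit the conditions on $Q_{b_c}$. ∎

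We are now ready to compare the two models.

**Theorem 4.3.** *The model $\mathcal B$ has exactly $k$ holes, each a single omitted minor, and has the properties below. The model, the table $h$ and the distribution $p$ are computable in time polynomial in $\sigma$, $M$ and $1/\varepsilon$. The number of cells and the sample sizes are polynomially bounded in these parameters.*

1. *Suppose that all $y$ in the fiber of $y^0\in\mathbb N^E$ satisfy $\|y\|_1\le M$. Then there is a table $h$ whose fiber contains, for each such $y$, a table $x_y$ with $x_y|_E=y$. Here $x_{y^0}=h$, and*
$$H_h(x_y)\ge(1-\varepsilon)H^\Gamma(y),\qquad\frac{H_h(x_y)}{H_h(h)}\ge(1-\varepsilon)\frac{y^0!}{y!},\qquad\kappa(h)\ge\frac{e^{-|E|-1}}{y^0!}.$$
2. *There are $n\ge N$ and $p\in V_{\mathcal B}$ with the following property. Let $X$ be multinomial with parameters $n,p$, and draw $X'$ from $H_X$. Let $Y\in\mathbb N^E$ have independent Poisson entries of mean $1$, and draw $Y'$ from $H^\Gamma$ on the fiber of $Y$. Then $(X|_E,X'|_E)$ is within distance $\varepsilon$ of $(Y,Y')$.*

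*Proof.* (1) Let $h$ equal $y^0$ on $E$, equal $m$ on the heavy cells, and vanish elsewhere. Put $x_y=h+\Lambda(y-y^0)$. This table is nonnegative because $K\ge2M$.

The monomial $m^x$ is constant on the fibers of $\mathcal B_0$. Hence $H_h$ and $\mu_0$ are both proportional, on their supports, to
$$W(x)=\prod_{v\text{ not heavy}}\frac{m_v^{x_v}}{x_v!}\ \prod_{v\text{ heavy}}\frac{m_v^{x_v}/x_v!}{m_v^{m_v}/m_v!}.$$
Each heavy factor is at most $1$. If $|x_v-m_v|\le2M$, it is at least $(1-2M/K)^{2M}\ge1-4M^2/K$. So
$$W(h)=1/y^0!,\qquad W(x_y)\ge(1-\eta)/y!,$$
which gives the second inequality.

By Lemma 4.2, a table with $S(x)=S(h)$ is determined by its entries on the cells that are not heavy. The total weight of these tables is therefore at most $e^{|E|+N/K}\le e^{|E|+1}$. Since $\kappa(h)\ge\mu_0(h)$, the third inequality follows.

Let $Z=\sum_y1/y!$, summed over the fiber of $y^0$, so that $Z\ge1/M!$. By Lemma 4.2(1), the tables in the fiber of $h$ with no light count have total weight at most $Ze^{N/K}$. The other tables have total weight at most
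$$e^{|E|}e^{N/K}(e^{N\delta}-1)\le2\eta e^\eta Z,$$
because $e^{|E|}M!\,\delta\le2^{2\sigma+M^2}K^{-d}\le1/K$. So the fiber has weight at most $Ze^{3\eta}$, and $H_h(x_y)\ge(1-4\eta)H^\Gamma(y)$.

(2) Fix a free cell $v_0$. Put $\bar m=\sum_{v\ne v_0}m_v$ and $n=\lceil9\bar m^2/\varepsilon\rceil+N$. Let $p_v=m_v/n$ for $v\ne v_0$, and give the remaining probability to $v_0$. Then $p\in V_{\mathcal B}$. The count at $v_0$ is determined by the other components of $T$, so we ignore this cell.

We change the law of $X$ three times, each time by at most $\varepsilon/9$.

- Replace the entries by independent Poisson variables with means $m_v$. By Le Cam's inequality this costs at most $\bar m^2/n$. Call $Y$ the part on $E$ and $\xi$ the heavy part.
- Set the light and idle entries to zero. This costs at most $N/K$.
- Add the heavy part of $\Lambda Y$ to $\xi$. A unit shift changes a Poisson law of mean at least $K$ by at most $K^{-1/2}$. So this costs at most $N|E|/\sqrt K$.

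The resulting table is $\xi+\Lambda Y$. By Lemma 4.2(2), knowing its statistic $T$ is the same as knowing $\xi$ and $T_\Gamma(Y)$. Resampling it given $T$ therefore produces exactly $(Y,Y')$ on $E$.

If two laws are at distance $\zeta$, their conditional laws given $T$ are at mean distance at most $2\zeta$. The laws of the resampled pairs are then at distance at most $3\zeta$. Here $\zeta\le\varepsilon/3$. ∎

## 5. Lower bounds

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c\nu})$.

We use it through the following problem. The input is a $0/1$ matrix $C$ with at most $\nu$ rows, at most $\nu$ columns and at most three ones in each row. The question is whether $Cy=\mathbf1$ has a $0/1$ solution. By the sparsification lemma [8] and the linear reduction to one-in-three satisfiability [19], rETH excludes time $O(2^{c_0\nu})$ for this problem, for some $c_0>0$.

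**Theorem 5.1.** *Assume rETH. There is $c>0$ such that, for every sufficiently large fixed $k$, no randomized algorithm with running time $O((N+n)^{ck})$ estimates Fisher's $p$-value within $1/3$, with probability $2/3$, on all $1$-regular tables of models with $k$ holes.*

*Proof.* We may assume that $C$ has no zero column. We pack its equations into digits, as is usual for integer programs with few constraints, see [6].

Split the rows into $k$ groups of at most $\lceil\nu/k\rceil$ rows. Reading each group as a number in base $4$ turns column $j$ into a vector $a_j\in\mathbb N^k$, and turns $\mathbf1$ into a vector $a_0$. For a $0/1$ vector $y$ there are no carries. So $\sum_jy_ja_j=a_0$ if and only if $Cy=\mathbf1$.

For each column $j$, take two new vertices joined by two parallel arcs, with labels $a_j,0$ and initial counts $0,1$. Take also three vertices with arcs $u\to u'$, $u'\to u''$, $u\to u''$, with labels $a_0,0,0$ and initial counts $1,9,0$. This defines $\Gamma$ and $y^0$.

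A flow with the same divergence has counts $(y_j,1-y_j)$ and $(z,8+z,1-z)$, with $y_j,z\in\{0,1\}$. It lies in the fiber of $y^0$ when $\sum_jy_ja_j+za_0=a_0$. So the fiber consists of $y^0$, of weight $1/9!$, and one flow of weight $1/8!$ for each solution of $Cy=\mathbf1$.

Apply Theorem 4.3(1) with $M=\nu+10$ and $\varepsilon=1/10$.

- If there is no solution, then $H_h(h)\ge0.9$. So Fisher's $p$-value is at least $0.9$.
- If there are solutions, their tables $x_y$ are more probable than $h$ and have total probability at least $0.81$. So Fisher's $p$-value is at most $0.19$.

An estimate within $1/3$ distinguishes the two cases.

Adding counts to a free cell changes neither the $p$-value nor $\kappa$. Add $\lceil9!\,e^4\,8^{\nu/k}\rceil$ counts. Since $|E|\le2\nu+3$, the table becomes $1$-regular.

For fixed $k$, both $N+n$ and the time of the reduction are $\nu^{O(1)}2^{O(\nu/k)}$, with absolute constants in the exponents. For $k$ large and $c$ small, the assumed algorithm would decide the system in time $O(2^{c_0\nu})$. ∎

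The tables above are chosen by the reduction. The next result concerns data drawn at random from the model.

**Proposition 5.2.** *Fix $k\ge1$ and $\gamma\ge1$. Suppose that a sampler for models with $k$ holes runs in time $O((N+n)^\gamma)$. Suppose that its mean distance from $H_X$ is at most $1/2$, for every $n$ and every $p\in V_{\mathcal B}$.*

*Then, for large $\nu$ and any integers $0\le r_1,\dots,r_\nu<2^\nu$, one can find with probability $1/3$, in time $\nu^{O(\gamma)}2^{O(\gamma\nu/k)}$, a nonzero $z\in\mathbb Z^\nu$ with*
$$\sum_jz_jr_j=0,\qquad\|z\|_1\le3\nu .$$

*Proof.* Let $\Gamma$ have one vertex and $\nu$ loops. Label loop $j$ by the $k$ digits of $r_j$ in base $2^{\lceil\nu/k\rceil}$. With $Y,Y'$ as in Theorem 4.3(2), the vector $z=Y-Y'$ satisfies the equation. With probability $1-o(1)$, both $\|Y\|_1$ and $\|Y'\|_1$ are at most $3\nu/2$.

On $\{\|y\|_1\le3\nu/2\}$ the statistic $T_\Gamma$ takes $O(\nu^k2^\nu)$ values. Each $y$ has probability at most $e^{-\nu}$, so each fiber contributes at most $e^{-\nu}$ to $\mathbb P(Y=Y')$. Hence $\mathbb P(Y=Y')=o(1)$.

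Now apply Theorem 4.3(2) with $M=1$ and $\varepsilon=1/10$. Draw $X$, run the sampler, and subtract the two tables on $E$. ∎

**Remark 5.3.** Samplers with $\gamma=o(k)$ would thus find short vectors in arbitrary knapsack lattices of this kind in time $O(2^{c\nu})$, for every $c>0$. We know of no such algorithm.

We finally consider the tables that are not regular. In *exact matching sampling* one is given a bipartite graph with red and blue edges, and a perfect matching. The task is to sample uniformly from the perfect matchings with the same number of red edges. The corresponding existence problem is solvable in randomized polynomial time [13].

**Proposition 5.4.** *For each fixed $k\ge1$, the following are equivalent.*

1. *For all tables of all models with at most $k$ holes, $H_h$ can be sampled within distance $\varepsilon$ in time polynomial in $N$, $n$ and $1/\varepsilon$.*
2. *Exact matching sampling can be done within distance $\varepsilon$ in time polynomial in the size of the graph and $1/\varepsilon$.*

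*Proof.* Assume (1). Orient the edges from one side of the graph to the other, and label red edges by $1$ and blue edges by $0$. The fiber of the given matching is the required set, and $H^\Gamma$ is uniform on it. Theorem 4.3(1) reduces the problem to a model with one hole.

Assume (2). In $G(s)$, give an edge over the cell $v$ the cost
$$\sum_{c=1}^k(n+1)^{c-1}\,\mathbf1\{v\text{ lies in the }c\text{-th quadrant}\}.$$
The cost of a matching encodes $Q$. Replace an edge of cost $g$ by a path of $2g+1$ edges, and colour red exactly $g$ of the edges in odd position. Perfect matchings of the two graphs correspond bijectively, and the cost becomes the number of red edges. ∎

## 6. The Diaconis–Sturmfels algorithm

The algorithm proposes a move $u$ from a symmetric distribution on $L_{\mathcal B}$. It passes from $x$ to $x+u$ with probability $\min\{1,H_x(x+u)/H_x(x)\}$. The proposal may depend on $\mathcal B$, $n$ and even $p$, but not on the data. This covers every Markov basis.

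Start the chain at a multinomial table $X$ with $p\in V_{\mathcal B}$. Let $\Delta(t)$ be the mean, over $X$, of the distance between the law after $t$ steps and $H_X$.

**Theorem 6.1.** *There are $c>0$ and a sequence of models without holes, with $p\in V_{\mathcal B}$ and $N\le n\to\infty$, such that $\Delta(t)\to1$ uniformly over all proposals and all $t\le\exp(n^c)$.*

*Proof.* Let $\Gamma$ be a directed cycle of length $L$ in which each arc is replaced by $L^6$ parallel arcs. Take $k=0$, $M=1$ and $\varepsilon=1/L$ in Theorem 4.3(2). Then $n\le L^{O(1)}$. Let $\varphi(x)$ be the total count on the source cells of the first bundle of parallel arcs.

*Resampling changes $\varphi$.* The bundle totals $\Phi\in\mathbb N^L$ of $Y$ are independent Poisson variables of mean $L^6$. The divergence determines $\Phi$ modulo $\mathbb Z\mathbf1$.

Let $\mathcal E$ contain one most probable point of each class. Then $\mathbb P(\varphi(Y')=\varphi(Y))\le\mathbb P(\Phi\in\mathcal E)$. The sets $\mathcal E+j\mathbf1$, $0\le j<L$, are disjoint, and a shift by $j\mathbf1$ changes the law of $\Phi$ by at most $jL/L^3\le1/L$. Hence $\mathbb P(\Phi\in\mathcal E)\le2/L$. By Theorem 4.3,
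$$\mathbb P(\varphi(X')=\varphi(X))\le3/L .$$

*The chain preserves $\varphi$.* The multinomial law $P$ is stationary. So at any step, a proposed move $u$ is accepted with probability $\sum_x\min\{P(x),P(x+u)\}$. Let $P^*$ be the product Poisson law with means $np_v$. Then $P\le3\sqrt n\,P^*$, so it suffices to bound the same sum for $P^*$.

Let $\varphi(u)\ne0$. If $u$ has a nonzero light entry, projecting on that cell bounds the sum by $\delta\le2^{-L}$.

Otherwise $\operatorname{div}(u|_E)=0$ by Lemma 4.2, and so $u$ has a nonzero entry in each of the $L$ bundles. For $j\ge1$,
$$\sum_{i\ge0}\frac{e^{-1}}{\sqrt{i!\,(i+j)!}}\le e^{-1}\Big(1+\frac{e-1}{\sqrt2}\Big)<0.82 .$$
Since $\min\{a,b\}\le\sqrt{ab}$, the sum is at most $0.82^L$.

Combining the two parts, $\Delta(t)\ge1-3/L-3t\sqrt n\;0.82^L$. This tends to $1$ for $t\le e^{L/10}$. ∎

The light cells of these models have exponentially small probabilities. The next theorem shows that very small probabilities are necessary.

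We use one known fact. Consider the bipartite graph whose vertices are the MCRs and MCCs and whose edges are the cells that are not free. If $\mathcal B$ has no holes, the toric ideal of this graph is generated by quadrics ([2, Theorem 3.3], applied to each component). Equivalently [16], every cycle of length at least six has a chord. The graph $G(s)$ inherits this property, because a chordless cycle of that length cannot contain two copies of one vertex.

**Theorem 6.2.** *Let $\mathcal B\neq\emptyset$ have no holes. Let the proposal be zero with probability $1/2$, and otherwise uniform on the moves of degree two. There is an absolute constant $C$ such that, for every $p\in V_{\mathcal B}$,*
$$\Delta(t)\le\varepsilon\qquad\text{for }t\ge\varepsilon^{-2}(n/p_{\min})^{C\log n}.$$

*Proof.* We use canonical paths as in [9]. A *switch* flips a matching of $G(s)$ along an alternating $4$-cycle.

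*Paths.* Given perfect matchings $F_0,F_1$, treat the cycles of their symmetric difference in the order of their smallest vertices. Divide each cycle into quadrilaterals by chords. The quadrilaterals form a tree of degree at most four. So, if there is more than one, some chord leaves at most $7/8$ of them on each side.

One of the two cycles formed by this chord is alternating. Flip it recursively, which inserts the chord. The other cycle is now alternating, and flipping it recursively removes the chord.

This gives a path of at most $n$ distinct switches. At each moment, the edges of the matching outside $F_0\cup F_1$ are chords of unfinished recursive calls. So there are at most $j_0=O(\log n)$ of them, and we may take $j_0\le n$.

*Congestion.* Let $\operatorname{pm}(s)$ be the number of perfect matchings of $G(s)$. Let $F$ lie on the path from $F_0$ to $F_1$, and let $F^*$ be its set of edges outside $F_0\cup F_1$. Let $f$ be the table counting these edges.

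The multigraph $F_0+F_1-(F\setminus F^*)$ has degree two at the ends of $F^*$ and degree one elsewhere. Splitting these ends gives a perfect matching of $G(s+S(f))$. Together with $F$ and $F^*$, this matching determines $F_0+F_1$. The pair $(F_0,F_1)$ is then determined by naming the current cycle and the half of it that belongs to $F_0$. So at most $\chi(s)\operatorname{pm}(s)$ paths pass through $F$, where
$$\chi(s)=2n\sum_{\|f\|_1\le j_0}n^{\|f\|_1}\,\frac{\operatorname{pm}(s+S(f))}{\operatorname{pm}(s)}$$
and $f$ ranges over nonnegative integer tables vanishing on the free cells.

*Averaging over the data.* Let $P_n$ be the law of $S$ for sample size $n$. For any $x$ with $S(x)=s$ we have $P_n(s)=n!\,p^x\operatorname{pm}(s)/s!$. Hence, with $j=\|f\|_1$,
$$\frac{\operatorname{pm}(s+S(f))}{\operatorname{pm}(s)}\le(2n)^{2j}\,p_{\min}^{-j}\,\frac{P_{n+j}(s+S(f))}{P_n(s)} .$$
The last ratio has mean at most $1$ under $P_n$. There are at most $(N+1)^{j_0}$ tables $f$, and $N\le1/p_{\min}$. By Markov's inequality, with probability at least $1-\varepsilon/2$,
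$$\chi(S(X))\le\varepsilon^{-1}(n/p_{\min})^{O(\log n)}.$$

*Mixing.* A switch either preserves the table or changes it by a move of degree two. The number of switches leading from $x$ to $x'$ is at most $n^2\operatorname{pm}(s)\min\{H(x),H(x')\}$, where $H$ is the hypergeometric law of the fiber. The Cauchy–Schwarz inequality along the paths gives
$$\operatorname{Var}_H(g)\le n^3\chi(s)\sum_{x\sim x'}\min\{H(x),H(x')\}\,(g(x)-g(x'))^2,$$
where $x\sim x'$ means that $x'-x$ is a move of degree two.

There are at most $N^2$ such moves, so the relaxation time is $O(n^3N^2\chi(s))$. Since $H(x)\ge1/n!$, the chain is within $\varepsilon/2$ of $H$ after $O(\log(2n!/\varepsilon))$ relaxation times. ∎

## 7. Final remarks and future work

The quadrant sums of [1] are what separates weakened independence from a matching problem. Under rETH, Corollary 3.6 and Theorem 5.1 show that the exponent of the running time on regular tables has order exactly $k$.

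Three questions remain open. The first is exact matching sampling, which by Proposition 5.4 decides whether the restriction to regular tables can be removed for fixed $k$. The second is whether the exponent $\log n$ in Theorem 6.2 is needed. The third concerns cell probabilities of comparable size. Our lower bounds use very unequal probabilities, and we do not know whether many holes are still an obstacle without them.
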